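# Nearly Tight Space Bounds for Repeated Sampling from Low-Rank Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to sample repeatedly from a Determinantal Point Process (DPP) or a Nonsymmetric DPP (NDPP) on $n$ items with a kernel of rank at most $d\le n/3$. The data structure of Song, Yin, Zhang and Zhang (2024) uses $O(nd)$ words, and storing $T$ samples in advance takes $O(Td\log n)$ bits. We show that there is a third regime between these two.

A data structure whose $T$ outputs are jointly within total variation distance $1/10$ of independent samples needs $\Omega(\min\{Td,\sqrt{Tnd},nd\})$ bits, even for symmetric kernels. For $n\ge d^4$ and $T\le nd$, we match this bound up to a factor $O(\log^5n)$, with exact samples and for nonsymmetric kernels. Our upper bound uses a free read-only random string, charges only for stored bits, and is not computationally efficient. In this model and range, $n$ samples cost $\widetilde\Theta(n\sqrt d)$ bits. The main ingredient is a compression theorem: for $n\ge d^4$ and $1\le\eta\le d/20$, describing a rank-$d$ (N)DPP up to Kullback–Leibler error $\eta$ takes $\widetilde\Theta(nd/\eta)$ bits in the worst case.

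## 1 INTRODUCTION

DPPs are distributions on subsets that favor diverse items (Kulesza and Taskar, 2012). Nonsymmetric kernels can also express attraction (Gartrell et al., 2019). Many applications draw a large number of samples from one low-rank kernel, so it pays to preprocess the kernel. Gillenwater et al. (2019) did this with a tree of size $O(nd^2)$. Song et al. (2024) batched the leaves of the tree and reduced the space to $O(nd)$.

We ask how much further the space can be reduced. A low-rank factor of the kernel has $nd$ entries, but a sampler need not be able to reconstruct it. The answer turns out to depend on the number of samples requested. Throughout, $n\ge3d$.

**Definition 1.1** ((N)DPP). *A matrix $L\in\mathbb R^{n\times n}$ is nonsymmetric positive semidefinite (nPSD) if $L+L^\top\succeq0$. It defines the distribution $\mu_L(Y)=\det(L_Y)/\det(I+L)$ on subsets of $[n]$. This is an NDPP, and it is a DPP if $L$ is symmetric. We write $\mathcal K(n,d)$ for the set of nPSD matrices of rank at most $d$.*

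**Definition 1.2** ($T$-query sampler). *A $T$-query sampler has two procedures. Both can read, at no cost, a random string that is independent of $L$.*

- INIT$(L)$ *writes a binary string from a prefix-free set to memory.*
- QUERY$(t)$, *for $t\in[T]$, outputs a subset of $[n]$ using the memory, without access to $L$.*

*The sampler has error $\epsilon$ if, for every $L$, the joint law of the $T$ outputs is within total variation distance $\epsilon$ of $\mu_L^{\otimes T}$. Its space is the largest expected length of the stored string over all $L$. Time and scratch space are not charged.*

**Definition 1.3** (Sketch). *An $S$-bit sketch with error $\eta$ is a fixed list of at most $2^S$ distributions $q_z$ such that every $L\in\mathcal K(n,d)$ has some $z$ with $\mathrm{KL}(\mu_L\|q_z)\le\eta$.*

A sketch uses no shared randomness. Its error is the excess log-loss of $q_z$ on data from $\mu_L$.

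### 1.1 Our Results

**Theorem 1.4** (Space for $T$ samples, see Theorems 5.2 and 6.1).

- *Every $T$-query sampler with error $1/10$ needs $\Omega(\min\{Td,\sqrt{Tnd},nd\})$ bits, even for symmetric kernels.*
- *If $n\ge d^4$ and $T\le nd$, there is a $T$-query sampler for $\mathcal K(n,d)$ with error $0$ and space $O(\min\{Td,\sqrt{Tnd}\}\log^5n)$.*

**Theorem 1.5** (Space versus accuracy, see Theorems 5.1 and 6.1). *Let $1\le\eta\le d/20$. A sketch with error $\eta$ needs $\Omega(nd/\eta)$ bits, even for symmetric kernels. There is one with $O((n+d^4)\,d\log^5n/\eta)$ bits. The two bounds agree up to $O(\log^5n)$ when $n\ge d^4$.*

**Remark 1.6.** The $O(nd)$ words of Song et al. (2024) are optimal up to the word length once $T\ge nd$. For $n\ge d^4$ and smaller $T$ they are not optimal in the model of Definition 1.2. At $T=n$, storing the kernel and storing the samples both cost about $nd$, while the optimum is $\widetilde\Theta(n\sqrt d)$. In the same range of $n$, a sketch with error $\eta=\varepsilon d\ge1$ needs only $\widetilde O(1/\varepsilon)$ bits per item, whatever the rank.

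The sketch also has a statistical consequence, proved in Appendix B.

**Corollary 1.7** (Learning from few samples). *Let $n\ge d^4$ and $n/d\le T\le nd$. Then*
$$\min_{\bar q}\ \sup_{L\in\mathcal K(n,d)}\mathrm{KL}(\mu_L^{\otimes T}\|\bar q)=\widetilde\Theta(\sqrt{Tnd}).$$
*There is an estimator $\hat q$, not necessarily efficient or determinantal, that uses $T$ samples and satisfies $\mathbb E\,\mathrm{KL}(\mu_L\|\hat q)=O(\sqrt{nd/T}\log^5n)$.*

**Roadmap.** Section 2 reviews related work, Section 3 collects tools, and Section 4 outlines the proofs. Section 5 proves the upper bounds and Section 6 the lower bounds. Section 7 discusses limitations.

## 2 RELATED WORK

**Repeated sampling.** Anari et al. (2022) and Barthelmé et al. (2023) give fast repeated samplers for DPPs, and Han et al. (2022) treat NDPPs. These samplers keep the kernel or an $n\times d$ factor available. Bringmann and Larsen (2013) study succinct sampling from explicit distributions, and Draper and Saad (2026) trade space against wasted entropy. We know of no earlier space lower bound for repeated DPP sampling.

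**Compressing a DPP.** Random projections (Gillenwater et al., 2012) and Nyström approximation (Affandi et al., 2013) reduce the rank, which helps when samples are much smaller than $d$. They cannot help when samples have size $d$, since a kernel of lower rank gives such sets probability zero. Coresets (Li et al., 2016) give data-dependent guarantees. Baraud (2013) estimates determinantal densities using nets of the kernel's eigenvectors. Theorem 1.5 applies to every kernel of rank $d$, and for large $\eta$ it uses far fewer bits than the kernel has parameters.

**Ideas we borrow.** Revealing samples to remove correlations is the pinning method (Montanari, 2008; Raghavendra and Tan, 2012; Brandão and Harrow, 2013). Revealing a few informative measurements until a potential stops falling follows Aaronson (2005) and Eldan (2020). Our potential is modeled on the change of density of Lewis (1978). We use conditional intensities as in Georgii and Yoo (2005), and the entropy computation in Lemma 5.4 is of the kind used for Poisson processes (Wu, 2000). Passing from a cover to a predictor is due to Yang and Barron (1999).

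## 3 PRELIMINARY

**Notations.** We write $\operatorname{Sym}A=(A+A^\top)/2$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The operator norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. Shannon entropy is $h$ and mutual information is $\mathrm{MI}$, both in nats unless stated otherwise. The symbols $\widetilde O,\widetilde\Theta$ hide powers of $\log n$. We set
$$\lambda=n^{-16}/8,\qquad \Lambda=\ln(4/\lambda)=\Theta(\log n),\qquad \Psi(t,a)=t\ln(t/a)-t+a.$$
For a random variable $f\ge0$, let $\operatorname{Ent}f=\mathbb E[f\ln f]-\mathbb Ef\ln\mathbb Ef$.

**Fact 3.1** (Entropy inequalities; see Boucheron et al. (2013) for 1–3 and Appendix A for 4).

1. $\operatorname{Ent}f=\inf_{a>0}\mathbb E\Psi(f,a)\le\operatorname{Var}f/\mathbb Ef$.
2. $\mathrm{KL}(\rho\|\bigotimes_i\pi_i)\le\sum_i\mathbb E_\rho\,\mathrm{KL}(\rho(x_i\mid x_{-i})\|\pi_i)$.
3. $\mathbb E_\rho f\le\mathrm{KL}(\rho\|\pi)+\ln\mathbb E_\pi e^f$.
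4. $(\sqrt t-\sqrt a)^2\le\Psi(t,a)\le(3+\ln^+(t/a))(\sqrt t-\sqrt a)^2$.

**Fact 3.2** (Harsha et al., 2010). *Let $P,Q$ be distributions on a finite set with $\mathrm{KL}(P\|Q)<\infty$. Given independent $x_1,x_2,\ldots\sim Q$, one can select an index $i^*$ with $x_{i^*}\sim P$. Under a fixed prefix-free code, the expected length of $i^*$ is $O(\mathrm{KL}(P\|Q)+1)$.*

We need processes whose items carry matrices instead of vectors. For a $d\times d$ matrix $A$ with $\operatorname{Sym}A\succ0$, and for $M_1,\dots,M_r\succeq0$, let
$$D_A(M_1,\dots,M_r)=\partial_{t_1}\cdots\partial_{t_r}\det\Big(A+\sum_it_iM_i\Big)\Big|_{t=0}.$$
This form is symmetric and multilinear, and it vanishes for $r>d$. If $M_i=x_ix_i^\top$, it equals $\det A\cdot\det(x_i^\top A^{-1}x_k)_{i,k}$. That number is positive when the $x_i$ are linearly independent and zero otherwise. Hence $D_A\ge0$, whether it vanishes does not depend on $A$, and once it vanishes it still does when arguments are added.

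**Definition 3.3** (Matrix process). *Given finitely many labels $a$ with matrices $M_a\succeq0$, let $\mathcal P(A;(M_a))$ be the random multiset $\omega$ of labels with*
$$\mathbb E\prod_az_a^{\omega(a)}=\frac{\det(A+\sum_az_aM_a)}{\det(A+\sum_aM_a)}.$$
*Listing $\omega$ in uniformly random order gives the word $(a_1,\dots,a_r)$ with probability*
$$\frac{D_A(M_{a_1},\dots,M_{a_r})}{r!\,\det(A+\sum_aM_a)}.$$

We write $D_A(\omega)$ for the form evaluated on the matrices of $\omega$. If $D_A(\omega)>0$, define the symmetric matrix $R_A(\omega)$ by
$$\langle R_A(\omega),M\rangle=D_A(\omega,M)/D_A(\omega).$$
If $U$ has rows $u_1,\dots,u_n$, then $\mathcal P(A;(u_ju_j^\top))=\mu_{UA^{-1}U^\top}$. The next three lemmas are proved in Appendix A.

**Lemma 3.4** (Basic rules). *Let $\omega\sim\mathcal P(A;(M_a))$.*

1. *Merging labels adds their matrices. Giving each occurrence of $a$ an independent sublabel, with probabilities $\theta_i$, produces labels with matrices $\theta_iM_a$. Deleting labels adds their matrices to $A$.*
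2. $0\preceq R_A(\omega)\preceq(\operatorname{Sym}A)^{-1}$.
3. *For every function $f$, we have $\mathbb E\sum_{a\in\omega}f(a,\omega-a)=\mathbb E\sum_a\langle R_A(\omega),M_a\rangle f(a,\omega)$.*
4. *Suppose deleting some labels turns $(A,\omega)$ into $(A',\omega')$. For a deleted label $a$, we have $\mathbb E[\omega(a)\mid\omega']=\langle R_{A'}(\omega'),M_a\rangle$.*

**Lemma 3.5** (Variance). *Let $\omega\sim\mathcal P(A;(M_a))$ and $0\preceq B\preceq\gamma\operatorname{Sym}A$. Then $r=\langle R_A(\omega),B\rangle$ satisfies $\operatorname{Var}r\le2\gamma\,\mathbb Er$.*

Call a distribution *padded* if it gives every set of size at most $d$ probability at least $\frac12(n+1)^{-d}$.

**Lemma 3.6** (Rounding). *There is a collection of $n^{O(d^2)}$ pairs $(A,\mathcal X)$ with the following properties. In each pair, $\operatorname{Sym}A\succeq\lambda I$ and $\mathcal X$ is a set of $n^{O(d)}$ vectors in the unit ball of $\mathbb R^d$. For each $L\in\mathcal K(n,d)$ there are a pair and an $n\times d$ matrix $U$, with $U^\top U=I$ and rows in $\mathcal X$, such that every padded $q$ satisfies*
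$$\mathrm{KL}(\mu_L\|q)\le\mathrm{KL}(\mu_{UA^{-1}U^\top}\|q)+1/4.$$

## 4 TECHNIQUE OVERVIEW

### 4.1 Techniques for the Upper Bound

**From a fixed kernel to a random one.** It suffices to treat a random matrix $U$ with an arbitrary known law. We reveal a short message about $U$. Each row $u_j$ then has a conditional mean $m_j$ and a conditional covariance $C_j$, which we call its noise. The sketch replaces $u_ju_j^\top$ by $m_jm_j^\top+C_j$.

**Noise smooths the determinant.** The determinant is very sensitive to one row when all other rows are known, so summing these sensitivities loses too much. We instead expose the rows of a sample in levels of geometrically decreasing size. Each unexposed point contributes either its mean or its noise. We show that the noise points are nearly independent of everything else, so we can discard them at small cost. Discarding them adds a multiple of $\sum_jC_j$ to $A$. This regularizes the determinant in exactly the directions in which the rows are uncertain.

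**Flattening the noise.** The resulting error is small if no $C_j$ has a dominant direction relative to $\sum_jC_j$, and if the relevant quadratic forms of $u_j$ are concentrated. When either condition fails, we reveal two numbers per item and a potential drops. The potential has range $O(d\log n)$, so $\widetilde O(d/\eta)$ rounds suffice.

**Removing correlations.** The argument above treats the rows as independent. Revealing a few samples together with their rows makes this nearly true. This step is the source of the $d^4$ term.

### 4.2 Techniques for the Lower Bound

We build a DPP from $g$ independent blocks, each of which hides a table of $\Omega(nd/g^2)$ bits. With constant probability, a sample reveals a uniformly random entry of a given table. Choosing $g$ so that $T$ samples reveal a constant fraction of all entries gives $\sqrt{Tnd}$.

## 5 SMALL-SPACE SAMPLING DATA STRUCTURE

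Section 5.1 states the upper bounds and reduces them to Lemma 5.3. Sections 5.2 and 5.3 analyze independent rows. Sections 5.4 and 5.5 give two ways to extend the message, and Section 5.6 combines them.

### 5.1 Main Theorem and Algorithm

**Theorem 5.1** (Sketch). *For $1\le\eta\le d$, there is a sketch with error $\eta$ and $O((n+d^4)d\Lambda^5/\eta)$ bits.*

**Theorem 5.2** (Sampler). *For $n\ge d^4$ and $T\le nd$, there is a $T$-query sampler for $\mathcal K(n,d)$ with error $0$ and space $O(\min\{Td,\sqrt{Tnd}\}\Lambda^5)$.*

> **Algorithm 1** Sampler for $n/d\le T\le nd$
>
> **procedure** INIT$(L)$
> 1. Set $\eta\leftarrow\sqrt{nd/T}$, and find $z$ with $\mathrm{KL}(\mu_L\|q_z)\le\eta$. ▷ Theorem 5.1
> 2. Read the random string as a sequence of independent $T$-tuples with law $q_z^{\otimes T}$.
> 3. Select $i^*$ so that tuple $i^*$ has law $\mu_L^{\otimes T}$. ▷ Fact 3.2
> 4. Store $(z,i^*)$.
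>
> **procedure** QUERY$(t)$
> 1. Return entry $t$ of tuple $i^*$.

*Proof of Theorem 5.2.* For $T<n/d$, store the samples. Otherwise use Algorithm 1, in which $1\le\eta\le d$. Storing $z$ takes $O(nd\Lambda^5/\eta)$ bits, and storing $i^*$ takes $O(T\eta)$ bits in expectation. Both are $O(\sqrt{Tnd}\,\Lambda^5)$. □

For the rest of this section, fix a pair $(A,\mathcal X)$ from Lemma 3.6. Call $U$ *admissible* if $U^\top U=I$ and its rows $u_1,\dots,u_n$ lie in $\mathcal X$. Write $\mu_U=\mu_{UA^{-1}U^\top}$.

**Lemma 5.3** (Random kernels). *There is an absolute constant $c\ge1$ such that the following holds. For every random admissible $U$ and every $1\le\eta_0\le d$, there are a message $Z$ of $O((n+d^4)d\Lambda^5/\eta_0)$ bits, jointly distributed with $U$, and padded distributions $q_z$, such that $\mathbb E\,\mathrm{KL}(\mu_U\|q_Z)\le c\eta_0$.*

*Proof of Theorem 5.1.* Suppose first that $\eta<4c$. For every pair and every admissible $U$, list the average of $\mu_U$ and the uniform law on sets of size at most $d$. This takes $O(nd\Lambda)$ bits and has error at most $\ln2+1/4<1$.

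Now let $\eta\ge4c$. Apply Lemma 5.3 with $\eta_0=\eta/(4c)$ and with $U$ uniform on the admissible matrices. By Markov's inequality, at least half of these matrices have $\mathrm{KL}(\mu_U\|q_z)\le\eta/2$ for some $z$. Remove them and repeat. After $O(nd\Lambda)$ rounds none remain.

Take the union of the lists over all rounds and all pairs $(A,\mathcal X)$. This adds $O(d^2\Lambda)$ bits. By Lemma 3.6, the error is at most $\eta/2+1/4\le\eta$. □

### 5.2 The Noise Points Are Nearly Independent

A *profile* $\pi=(\pi_1,\dots,\pi_n)$ is a list of distributions on $\mathcal X$ whose second moments $M_j=\mathbb E_{\pi_j}xx^\top$ sum to $I$. Let $m_j$ and $C_j$ be the mean and covariance of $\pi_j$, so that $M_j=m_jm_j^\top+C_j$. Define
$$\bar C=\sum_jC_j,\qquad H=\lambda I+\bar C\preceq2I,$$
$$\gamma_j=\|H^{-1/2}C_jH^{-1/2}\|,\qquad \beta_j=\max_{0\preceq Q\preceq H^{-1}}\operatorname{Ent}_{\pi_j}(x^\top Qx).$$

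**Lemma 5.4.** *Let $0<\theta\le1$. Consider a matrix process with base $A$, with $n$ noise labels carrying $\theta C_1,\dots,\theta C_n$, and with any other labels. Let $N$ be the multiset of noise points and $\omega$ the multiset of the other points. Then $\mathrm{MI}(\omega;N)\le2(1+\Lambda)\sum_j\gamma_j$.*

*Proof.* Give each noise point an independent uniform arrival time in $[0,1]$, and let $N_t$ be the points that have arrived by time $t$. Put
$$A_t=A+(1-t)\theta\bar C,\qquad r_j=\langle R_{A_t}(\omega,N_t),\theta C_j\rangle,\qquad \rho_j=\mathbb EN(j).$$
Ignore labels with $\rho_j=0$. By Lemma 3.4(4), the conditional mean number of $j$-points yet to arrive is $(1-t)r_j$. Hence $\mathbb Er_j=\rho_j$ for $t<1$.

By Lemma 3.4(1), the law of $(\omega,N_t)$ is
$$p_t(\omega,\nu)=\kappa_0\,\frac{t^{|\nu|}D_{A_t}(\omega,\nu)}{\omega!\,\nu!},$$
where $\nu!=\prod_j\nu(j)!$ and $\kappa_0$ does not depend on $t$. Differentiating gives
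$$\partial_tp_t(\omega,\nu)=\sum_j\big[(p_tr_j)(\omega,\nu-j)-(p_tr_j)(\omega,\nu)\big].$$

Let $\Xi(t)$ be the divergence of $p_t$ from the product of the law of $\omega$ and independent Poisson laws with means $t\rho_j$. Up to a function of $\omega$ alone, the log-likelihood ratio is
$$\ln D_{A_t}(\omega,\nu)-\sum_j\nu(j)\ln\rho_j+t\sum_j\rho_j.$$
Adding a $j$-point changes it by $\ln(r_j/\rho_j)$, and its time derivative is $\sum_j(\rho_j-r_j)$. Therefore
$$\Xi'(t)=\sum_j\mathbb E\Psi(r_j,\rho_j)\le\sum_j\frac{\operatorname{Var}r_j}{\mathbb Er_j}.$$

We have $\operatorname{Sym}A_t\succeq\max\{(1-t)\theta,\lambda/2\}H$ and $C_j\preceq\gamma_jH$. Lemma 3.5 then gives
$$\Xi'(t)\le2\min\Big\{\frac1{1-t},\frac2\lambda\Big\}\sum_j\gamma_j.$$
Integrate from $\Xi(0)=0$ and use $\mathrm{MI}(\omega;N)\le\Xi(1)$. □

### 5.3 Error for Independent Rows

Let $P_\pi$ be the matrix process, in word form, with base $A$ and labels $(j,x)$ carrying $\pi_j(x)xx^\top$. We call $j$ the *index* and $x$ the *mark* of a point. For a word $X=((j_i,x_i))_{i\le r}$, put
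$$F(X)=\ln\frac{D_A(x_1x_1^\top,\dots,x_rx_r^\top)}{D_A(M_{j_1},\dots,M_{j_r})}.$$
Given the indices, the marks have density $e^F$ with respect to $\bigotimes_i\pi_{j_i}$.

**Lemma 5.5.** $\mathbb E_{P_\pi}F\le O(\Lambda)\sum_j\beta_j+O(\Lambda^2)\sum_j\gamma_j$.

*Proof.* Let $k=\lceil\log_2(4/\lambda)\rceil$. Give each point an independent level $\ell\in[k]$, with probability $2^{-\ell}$ for $\ell<k$ and probability $2^{1-k}$ for $\ell=k$.

Fix $\ell$ and let $\theta$ be its probability. Call the points of level $\ell$ *current*. For a random variable $W$, let $\kappa(W)$ be the expected divergence of the current marks, given the list of current indices and $W$, from the product of their laws $\pi_j$. Then
$$\kappa(W,W')=\kappa(W)+\mathrm{MI}(\text{current marks};W'\mid\text{current indices},W).\tag{1}$$
Let $\omega_<$ be the multiset of marked points of lower level, and $\omega_>$ the multiset of indices of higher level. By the chain rule and the symmetry of $D_A$, the quantity $\mathbb EF$ is the sum over $\ell$ of $\kappa(\omega_<,\omega_>)$.

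Suppose $\ell<k$. A point has higher level with probability $\theta$, so label $j$ in $\omega_>$ carries $\theta M_j$. By Lemma 3.4(1), we can realize it as the merger of a mean label carrying $\theta m_jm_j^\top$ and a noise label carrying $\theta C_j$. Let $\omega_{\rm mean}$ and $N$ be the corresponding multisets, and let $\omega$ consist of all points outside $N$. By (1) and Lemma 5.4,
$$\begin{aligned}\kappa(\omega_<,\omega_>)&\le\kappa(\omega_<,\omega_{\rm mean},N)\\&\le\kappa(\omega_<,\omega_{\rm mean})+\mathrm{MI}(\omega;N)\\&\le\kappa(\omega_<,\omega_{\rm mean})+2(1+\Lambda)\sum_j\gamma_j.\end{aligned}$$

The multiset $\omega$ is a matrix process with base $A+\theta\bar C$, whose symmetric part is at least $\theta H$. Writing $R=R_{A+\theta\bar C}$, Lemma 3.4(2) gives $\theta R\preceq H^{-1}$.

Consider a current point with index $j$, and let $\omega'$ be $\omega$ without this point. Given $\omega'$ and $j$, its mark has law proportional to $\pi_j(x)\,x^\top R(\omega')x$. The divergence of this law from $\pi_j$ is
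$$\operatorname{Ent}_{\pi_j}(x^\top R(\omega')x)\,/\,\langle R(\omega'),M_j\rangle.$$
Sum over the current points using Fact 3.1(2), and then apply Lemma 3.4(3). The current labels with index $j$ carry matrices summing to $\theta M_j$, so the denominator cancels:
$$\kappa(\omega_<,\omega_{\rm mean})\le\mathbb E\sum_j\operatorname{Ent}_{\pi_j}\big(x^\top\theta R(\omega)x\big)\le\sum_j\beta_j.$$

For $\ell=k$ there are no higher levels, and $\theta R_A\preceq(\theta/\lambda)I\preceq I/2\preceq H^{-1}$. The same computation bounds this term by $\sum_j\beta_j$. Summing over the $k=O(\Lambda)$ levels finishes the proof. □

### 5.4 Flattening the Noise

Now let $U$ be a random admissible matrix and $Z$ a message. For each value of $Z$, the conditional laws of the rows form a profile $\pi(Z)$. All quantities below refer to this profile.

Let $p=1-1/\Lambda$, and define
$$\varphi(V)=\ln\det V+\lambda\operatorname{tr}V^{-1}+\frac1p\sum_j\operatorname{tr}\big[(V^{-1/2}C_jV^{-1/2})^p\big],\qquad \Phi(Z)=\mathbb E\min_{V\succ0}\varphi(V).$$
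The minimum exists because the first two terms tend to infinity when an eigenvalue of $V$ tends to $0$ or $\infty$. We will use
$$t^p\le et+e^{1-\Lambda}\quad(t\ge0),\qquad ne^{1-\Lambda}\le1/2.\tag{2}$$
The first two terms of $\varphi$ sum to at least $d\ln\lambda$, and (2) gives $\varphi(I)=O(d)$. Thus $\Phi$ lies in a fixed interval of length $O(d\Lambda)$.

Extending the message cannot increase $\Phi$. Indeed, we may keep the old minimizer $V$. The new covariances average to at most the old ones, and $B\mapsto\operatorname{tr}B^p$ is concave and increasing.

**Lemma 5.6.** *One can append $O(n\Lambda)$ bits to $Z$ to obtain a message $Z^+$ with*
$$\mathbb E\Big[\Lambda\sum_j\beta_j+\Lambda^2\sum_j\gamma_j\Big]\le O(\Lambda^3)\big(\Phi(Z)-\Phi(Z^+)\big)+O(1),$$
*where the left side refers to $\pi(Z)$.*

*Proof.* Fix the value of $Z$. Let $V$ be a minimizer, and put $\widehat C_j=V^{-1/2}C_jV^{-1/2}$ and $y_j=V^{-1/2}(u_j-m_j)$. Let $\tau=n^{-2}$.

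*Step 1: the minimizer.* Replace $V^{-1}$ by $V^{-1/2}e^{tB}V^{-1/2}$, for symmetric $B$, and differentiate at $t=0$. This gives
$$I=\lambda V^{-1}+\sum_j\widehat C_j^{\,p}.$$
Hence $\widehat C_j\preceq I$ and $V\succeq\lambda I$, so $|y_j|^2\le4/\lambda=e^\Lambda$. By (2), $I/2\preceq\lambda V^{-1}+e\sum_j\widehat C_j$, so $V\preceq6H$. In particular,
$$\gamma_j\le6\|\widehat C_j\|.\tag{3}$$

*Step 2: the quadratic form.* Let $Q$ attain $\beta_j$, and put $f=u_j^\top Qu_j\le1/\lambda$. Since $Q\preceq6V^{-1}$, we can write $\sqrt{f/6}=|v+P_0y_j|$ with a fixed vector $v$ and $\|P_0\|\le1$.

Choose a unit vector $w$ with $v=|v|w$, and let $P_j=(I-ww^\top)P_0$. Then $|v+P_0y_j|$ is the Euclidean norm of the pair $(|v|+w^\top P_0y_j,\ |P_jy_j|)$. The norm is $1$-Lipschitz, so
$$\operatorname{Var}\sqrt f\le6\big(\|\widehat C_j\|+\operatorname{Var}|P_jy_j|\big).$$
Parts 1 and 4 of Fact 3.1, with $\sqrt a=\mathbb E\sqrt f+\tau$, give
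$$\beta_j\le O(\Lambda)\big(\|\widehat C_j\|+\operatorname{Var}|P_jy_j|+\tau^2\big).\tag{4}$$

*Step 3: the new message.* Let $s_j$ be a top unit eigenvector of $\widehat C_j$. For every $j$, append $\lfloor s_j^\top y_j/\tau\rfloor$ and $\lfloor|P_jy_j|/\tau\rfloor$ to $Z$. This costs $O(n\Lambda)$ bits. Let
$$\widehat C_j^+=\operatorname{Cov}(y_j\mid Z^+),\qquad G_j=\frac1p\Big(\operatorname{tr}\widehat C_j^{\,p}-\mathbb E\operatorname{tr}(\widehat C_j^+)^p\Big).$$
Keeping the old minimizer shows that $\Phi(Z)-\Phi(Z^+)$ is at least the average of $\sum_jG_j$ over $Z$. We bound $G_j$ in two ways. We work on the range of $\widehat C_j$, which contains $y_j$, and drop the index $j$.

First, concavity and $\widehat C^{\,p-1}\succeq I$ give
$$G\ge\operatorname{tr}\big[\widehat C^{\,p-1}(\widehat C-\mathbb E\widehat C^+)\big]\ge s^\top(\widehat C-\mathbb E\widehat C^+)s\ge\|\widehat C\|-\tau^2.\tag{5}$$
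The middle step uses $\mathbb E\widehat C^+\preceq\widehat C$. The last step holds because $Z^+$ determines $s^\top y$ to within $\tau$.

Second, let $B=\mathbb E[yy^\top\mid Z^+]$. Then $B\succeq\widehat C^+$ and $\mathbb EB=\widehat C$, so
$$G\ge\frac1p\,\mathbb E\operatorname{tr}\big[\widehat C^{\,p}+p\,\widehat C^{\,p-1}(B-\widehat C)-B^p\big].$$
On $(0,e^\Lambda]$, the second derivative of $-t^p/p$ is at least $1/(e\Lambda t)$. Hence, for $0<a\le e^\Lambda$ and $0\le b\le e^\Lambda$,
$$\frac1p\big(a^p+pa^{p-1}(b-a)-b^p\big)\ge\frac{\Psi(b,a)}{e\Lambda}\ge\frac{(\sqrt b-\sqrt a)^2}{e\Lambda}.$$
Sum this over pairs of eigenvalues of $\widehat C$ and $B$, weighted by the squared inner products of their eigenvectors. We obtain
$$e\Lambda G\ge\mathbb E\|B^{1/2}-\widehat C^{1/2}\|_F^2\ge\mathbb E\big(\|PB^{1/2}\|_F-\|P\widehat C^{1/2}\|_F\big)^2.$$
Here $\|P\widehat C^{1/2}\|_F$ is a constant, while $\|PB^{1/2}\|_F=\mathbb E[|Py|^2\mid Z^+]^{1/2}$ is within $\tau$ of $|Py|$. Therefore
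$$\operatorname{Var}|Py|\le2e\Lambda G+2\tau^2.\tag{6}$$

By (3)–(6), $\gamma_j\le6(G_j+\tau^2)$ and $\beta_j\le O(\Lambda^2)(G_j+\tau^2)$. Sum over $j$, average over $Z$, and use $\Lambda^3n\tau^2=O(1)$. □

### 5.5 Removing Correlations Between Rows

Assume that the message begins with the numbers $w_j=\lceil n|u_j|^2\rceil/n$, which satisfy $\sum_jw_j\le d+1$. Define
$$\Theta_0(Z)=\mathbb E\sum_jw_j\,h(\pi_j(Z)).$$
This potential lies in $[0,O(d^2\Lambda)]$ and cannot increase when the message is extended.

Let $X$ be a fresh sample from $\mu_U$, conditionally independent of $Z$ given $U$. List it in random order and mark each index $j$ with $u_j$. Then $X$ can be written in $O(d^2\Lambda)$ bits.

**Lemma 5.7.** $\mathbb E\,\mathrm{KL}\big(\operatorname{law}(X\mid Z)\,\|\,P_{\pi(Z)}\big)\le(1+\ln d)\big(\Theta_0(Z)-\Theta_0(Z,X)\big)$.

*Proof.* Fix the value of $Z$. Under both laws, the word has length $r$ with probability $D_A(I,\dots,I)/(r!\det(A+I))$. In particular, the length is independent of $U$.

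Condition on $r$ and on the first $i-1$ points. Let $\pi_j'$ be the resulting law of $u_j$. Define $Q\succeq0$ by
$$\langle Q,M\rangle=\frac{D_A(x_1x_1^\top,\dots,x_{i-1}x_{i-1}^\top,M,I,\dots,I)}{D_A(x_1x_1^\top,\dots,x_{i-1}x_{i-1}^\top,I,I,\dots,I)},$$
where both forms have $r$ arguments. The next point is $(j,x)$ with probability $\pi_j'(x)\,x^\top Qx$ under the true law, and with probability $\pi_j(x)\,x^\top Qx$ under $P_\pi$.

We claim that $Q\preceq I/(r-i+1)$. For a unit vector $v$, expand each $I$ in the denominator as $vv^\top+(I-vv^\top)$. All terms are nonnegative, and those with two copies of $vv^\top$ vanish. The terms with exactly one copy sum to $r-i+1$ times the numerator for $M=vv^\top$. This proves the claim.

Both conditional laws have total mass one, so the divergence at step $i$ is
$$\sum_{j,x}x^\top Qx\;\Psi(\pi_j'(x),\pi_j(x))\le\frac1{r-i+1}\sum_jw_j\,\mathrm{KL}(\pi_j'\|\pi_j).$$
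Given $r$, the expectation of $\mathrm{KL}(\pi_j'\|\pi_j)$ is at most the mutual information between $u_j$ and $X$ given $r$. Sum over $i$ and average over $r$. The result is at most $(1+\ln d)\sum_jw_j\,\mathrm{MI}(u_j;X)$. Averaging over $Z$ gives the lemma. □

### 5.6 Proof of Lemma 5.3

Let $\Gamma=d\ln(n+1)$. There are at most $e^\Gamma$ words over $[n]$ of length at most $d$. For a value $z$ of the message, let $q_z^\circ$ be the law of the index word under $P_{\pi(z)}$. Average $q_z^\circ$ with the uniform law on these words, and let $q_z$ be the law of the set of letters of the resulting word. Then $q_z$ is padded.

Let $p_U$ be $\mu_U$ in word form, and let $J$ be the index word of $X$. Then $F(X)=\ln(p_U(J)/q_Z^\circ(J))$. Put $f=\min\{F^+,\Gamma\}$. Since $p_U\le1$, data processing gives
$$\mathbb E\,\mathrm{KL}(\mu_U\|q_Z)\le\ln2+\mathbb Ef(X).$$

Apply Fact 3.1(3) to $f/\Gamma$, and use $e^t\le1+2t$ on $[0,1]$. This gives
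$$\mathbb E[f(X)\mid Z]\le\Gamma\,\mathrm{KL}\big(\operatorname{law}(X\mid Z)\,\|\,P_{\pi(Z)}\big)+2\,\mathbb E_{P_{\pi(Z)}}F^+.$$
Since $F$ is a log-likelihood ratio, $\mathbb E_{P_\pi}F^-\le\mathbb E_{P_\pi}e^{-F}\le1$. Lemmas 5.5, 5.6 and 5.7 now yield
$$\mathbb E\,\mathrm{KL}(\mu_U\|q_Z)\le O(1)\Big[1+\Lambda^3\big(\Phi(Z)-\Phi(Z^+)\big)+d\Lambda^2\big(\Theta_0(Z)-\Theta_0(Z,X)\big)\Big].\tag{7}$$

Start from $Z=(w_1,\dots,w_n)$, which has $O(n\Lambda)$ bits, and repeat the following rule.

- If the second term in the bracket exceeds $\eta_0$, replace $Z$ by $Z^+$.
- Otherwise, if the third term exceeds $\eta_0$, replace $Z$ by $(Z,X)$.
- Otherwise, stop.

These decisions depend only on the law of $U$, and neither potential ever increases. There are $O(d\Lambda^4/\eta_0)$ steps of the first kind, each adding $O(n\Lambda)$ bits. There are $O(d^3\Lambda^3/\eta_0)$ steps of the second kind, each adding $O(d^2\Lambda)$ bits. The final message has the claimed length, and (7) is then $O(\eta_0)$. □

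## 6 SPACE LOWER BOUND

**Theorem 6.1.** *The following bounds hold even if only symmetric kernels are allowed.*

1. *A $T$-query sampler with error $1/10$ has space at least $\frac1{144}\min\{Td,\sqrt{Tnd},nd\}-1$.*
2. *For $1\le\eta\le d/20$, a sketch with error $\eta$ has at least $nd/(3000\eta)-1$ bits.*

**The construction.** Fix an integer $1\le g\le d$, and put
$$b=\lfloor d/g\rfloor,\qquad m=\lfloor(n-d)/(2g)\rfloor,\qquad s=mb\ge\frac{nd}{12g^2}.$$
There are $g$ blocks, each with its own table $\sigma\in\{0,1\}^{m\times b}$. A block has $b$ anchor items with vectors $e_1,\dots,e_b\in\mathbb R^b$. It also has $2m$ items $(i,c)$, for $i\in[m]$ and $c\in\{0,1\}$, with vectors
$$x_{i,c}=\frac1{\sqrt s}\sum_{a:\,\sigma_{ia}=c}e_a.$$
Let $V$ have these vectors as rows, and give the block the kernel $20b\,VV^\top$. The full kernel is block diagonal, with zeros for unused items. It is symmetric and has rank $gb\le d$. From now on $\sigma$ denotes all $gs$ table bits, and $\mu_\sigma$ the resulting DPP.

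**Lemma 6.2.** *Let $\sigma$ be uniform. Suppose that, given each value of $\sigma$, the law of $\mathbf Y=(Y_1,\dots,Y_T)$ is within total variation distance $1/10$ of $\mu_\sigma^{\otimes T}$. Then $\mathrm{MI}(\sigma;\mathbf Y)\ge\frac16g\min\{T,s\}-1$ bits.*

*Proof.* We have $\sum_{i,c}|x_{i,c}|^2=1$, so the normalizer of one block is
$$(20b)^b\det\Big(\big(1+\tfrac1{20b}\big)I+\sum_{i,c}x_{i,c}x_{i,c}^\top\Big)\le(20b)^be^{1.05}\le3(20b)^b.$$
Say that a set *reports* the value $c$ for position $(i,a)$ of a block if, within that block, it consists of $(i,c)$ and all anchors other than $a$. The squared determinant of these rows of $V$ is $\mathbf 1[\sigma_{ia}=c]/s$. So a true sample never reports a wrong value, and it reports each position with probability at least $1/(3s)$.

Let $\rho\le g\min\{T,s\}$ be the number of distinct positions reported by the $T$ sets. Let $\mathcal E$ be the event that all reports are correct. For true samples,
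$$\mathbb E[\rho\mathbf 1_{\mathcal E}]\ge gs\big(1-e^{-T/(3s)}\big)\ge0.28\,g\min\{T,s\}.$$
For $\mathbf Y$, this expectation is therefore at least $0.18\,g\min\{T,s\}$.

Given $\mathbf Y$ and $\mathcal E$, at most $2^{gs-\rho}$ values of $\sigma$ remain. Hence, in bits, $h(\sigma\mid\mathbf Y)\le1+gs-\mathbb E[\rho\mathbf 1_{\mathcal E}]$. □

*Proof of Theorem 6.1.* The random string is independent of $\sigma$, and the memory is prefix-free. So the space of a sampler is at least $\mathrm{MI}(\sigma;\mathbf Y)$, in bits. We apply Lemma 6.2 in three cases.

- If $T\le n/d$, take $g=d$. Then $s\ge n/(6d)\ge T/6$.
- If $n/d\le T\le nd$, take $g=\lfloor\sqrt{nd/T}\rfloor\ge\frac12\sqrt{nd/T}$. Then $s\ge T/12$.
- If $T>nd$, use only the first $nd$ outputs.

This proves part 1.

For part 2, take an $S$-bit sketch and let $\bar q$ be the uniform mixture of the laws $q_z^{\otimes T}$. For true samples,
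$$\mathrm{MI}(\sigma;\mathbf Y)\le\max_\sigma\mathrm{KL}(\mu_\sigma^{\otimes T}\|\bar q)\le S\ln2+T\eta\quad\text{nats}.\tag{8}$$
Choose $g=\lceil18\eta\rceil\le19\eta$ and $T=s$. Then $\eta/\ln2\le g/12$, so Lemma 6.2 gives
$$S\ge\frac{gs}{12}-1\ge\frac{nd}{144g}-1\ge\frac{nd}{3000\eta}-1.\qquad\square$$

## 7 DISCUSSION

For $n\ge d^4$ and $T\le nd$, we have determined the memory needed for $T$ samples from a rank-$d$ DPP or NDPP up to logarithmic factors. For larger $T$, the lower bound shows that the $O(nd)$ words of Song et al. (2024) are optimal up to the word length.

The upper bounds have three limitations that the lower bounds do not share. First, they give no running time, because the sketch comes from a covering argument. Second, Algorithm 1 relies on a free random string, and we do not know the optimal space without one. Third, they are tight only for $n\ge d^4$. This condition comes from Section 5.5, and we do not know whether it is necessary.

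## References

S. Aaronson. Limitations of quantum advice and one-way communication. *Theory of Computing*, 2005.

R. H. Affandi, A. Kulesza, E. Fox, and B. Taskar. Nyström approximation for large-scale determinantal processes. *AISTATS*, 2013.

N. Anari, Y. P. Liu, and T.-D. Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. *FOCS*, 2022.

Y. Baraud. Estimation of the density of a determinantal process. *Confluentes Mathematici*, 2013.

S. Barthelmé, N. Tremblay, and P.-O. Amblard. A faster sampler for discrete determinantal point processes. *AISTATS*, 2023.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

F. Brandão and A. Harrow. Quantum de Finetti theorems under local measurements with applications. *STOC*, 2013.

K. Bringmann and K. G. Larsen. Succinct sampling from discrete distributions. *STOC*, 2013.

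T. L. Draper and F. A. Saad. Space-entropy lower bounds for random sampling. arXiv:2607.14503, 2026.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

M. Gartrell, V.-E. Brunel, E. Dohmatob, and S. Krichene. Learning nonsymmetric determinantal point processes. *NeurIPS*, 2019.

H.-O. Georgii and H. J. Yoo. Conditional intensity and Gibbsianness of determinantal point processes. *Journal of Statistical Physics*, 2005.

J. Gillenwater, A. Kulesza, and B. Taskar. Discovering diverse and salient threads in document collections. *EMNLP*, 2012.

J. Gillenwater, A. Kulesza, Z. Mariet, and S. Vassilvitskii. A tree-based method for fast repeated sampling of determinantal point processes. *ICML*, 2019.

I. Han, M. Gartrell, J. Gillenwater, E. Dohmatob, and A. Karbasi. Scalable sampling for nonsymmetric determinantal point processes. *ICLR*, 2022.

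P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 2010.

A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 2012.

D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.

C. Li, S. Jegelka, and S. Sra. Efficient sampling for $k$-determinantal point processes. *AISTATS*, 2016.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

A. Poinas. On determinantal point processes with nonsymmetric kernels. arXiv preprint, 2024.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

Z. Song, J. Yin, L. Zhang, and R. Zhang. Fast dynamic sampling for determinantal point processes. *AISTATS*, 2024.

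L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probability Theory and Related Fields*, 2000.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

## Appendix

**Roadmap.** Appendix A proves the tools stated in Section 3. Appendix B proves Corollary 1.7.

## A BASIC TOOLS

*Proof of Fact 3.1(4).* Put $s=\sqrt{t/a}$, so that $\Psi(t,a)/a=2s^2\ln s-s^2+1$. The lower bound follows from $\ln s\ge1-1/s$.

For $s\le1$, the inequality $\ln s\le s-1$ gives the upper bound $(1+2s)(1-s)^2\le3(1-s)^2$. For $s\ge1$, the stronger bound $(2+2\ln s)(s-1)^2$ is equivalent to $2(2s-1)\ln s\le(s-1)(3s-1)$. This follows from $2\ln s\le s-1/s$. □

*Proof of Lemma 3.4.* Part 1 follows by substituting into the generating function. We set variables equal to merge labels, replace $z_a$ by $\sum_i\theta_iz_{a,i}$ to split a label, and set $z_a=1$ to delete one.

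For part 2, the lower bound is the nonnegativity of $D_A$. The determinant is affine along rank-one directions. So whenever $vv^\top\prec\operatorname{Sym}A$,
$$D_A(\omega)-D_A(\omega,vv^\top)=D_{A-vv^\top}(\omega)\ge0.$$
Thus $v^\top(\operatorname{Sym}A)^{-1}v<1$ implies $v^\top R_A(\omega)v\le1$, which is the upper bound.

Part 3 follows by summing the identity
$$(\omega(a)+1)\Pr[\omega+a]=\langle R_A(\omega),M_a\rangle\Pr[\omega],$$
in which both sides are zero when $\Pr[\omega]=0$.

For part 4, differentiate the generating function in $z_a$, set the deleted variables to $1$, and take the coefficient of $z^{\omega'}$. □

*Proof of Lemma 3.5.* Fix $0<t<1$. By simultaneous diagonalization, write
$$t\operatorname{Sym}A=\sum_{i=1}^dv_iv_i^\top,\qquad B=\sum_{i=1}^dc_iv_iv_i^\top,\qquad0\le c_i\le\gamma/t.$$
Consider the process with base $A-t\operatorname{Sym}A$, the original labels, and extra labels carrying $v_iv_i^\top$. Let $N_i$ count the extra labels. Deleting them recovers $\omega$, so Lemma 3.4(4) gives $r=\mathbb E[\sum_ic_iN_i\mid\omega]$.

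Put $G=A+\sum_aM_a$, $V=[v_1\cdots v_d]$ and $K=V^\top G^{-1}V$. The generating function of $(N_i)$ is $\det(I+\operatorname{diag}(z-1)K)$. Since $VV^\top\preceq\operatorname{Sym}G$,
$$KK^\top\preceq V^\top G^{-1}(\operatorname{Sym}G)G^{-\top}V=\operatorname{Sym}K.$$
Hence $\sum_kK_{ik}^2\le K_{ii}$, and
$$\operatorname{Var}r\le\sum_ic_i^2K_{ii}-\sum_{i,k}c_ic_kK_{ik}K_{ki}\le\sum_ic_i^2K_{ii}+\sum_{i,k}c_i^2K_{ik}^2\le\frac{2\gamma}t\sum_ic_iK_{ii}.$$
The last sum equals $\mathbb Er$. Let $t\to1$. □

*Proof of Lemma 3.6.* We use the parametrization of NDPPs by contractions (see Poinas, 2024). For $\|B\|\le1$, let $p_B(Y)=2^{-n}\det(I+S_YB)$, where $S_Y$ is diagonal with entries $+1$ on $Y$ and $-1$ elsewhere. These numbers are nonnegative, and they sum to one by multilinearity in the signs. For nPSD $L$, the matrix $B_L=(L-I)(L+I)^{-1}$ is a contraction. Multiplying $I+S_YB_L$ by $L+I$ shows that $p_{B_L}=\mu_L$.

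*Continuity.* The law $p_{(1-t)B}$ arises from $p_B$ by replacing each coordinate, with probability $t$, by a fair bit. So these two laws are within total variation distance $nt$.

On the ball $\|B\|\le1-t$, the map $B\mapsto p_B$ is affine along each rank-one direction $\Delta$ of norm one, and $p_{B\pm t\Delta}$ are distributions. Its derivative along $\Delta$ therefore has $\ell_1$ norm at most $1/t$. Using the singular value decomposition of $B-B'$ and then optimizing over $t$, we get, for all contractions $B,B'$,
$$\mathrm{TV}(p_B,p_{B'})\le\inf_{0<t\le1}\Big(2nt+\frac{n\|B-B'\|}{2t}\Big)\le2n\sqrt{\|B-B'\|}.$$

*Rounding.* If $Lv=0$, then $v^\top(L+L^\top)v=0$, so $(L+L^\top)v=0$ and $L^\top v=0$. Hence $L=U_0WU_0^\top$ with $U_0^\top U_0=I_d$ and $W$ nPSD. Moreover $B_L=U_0(B_W+I)U_0^\top-I$.

Let $\delta=n^{-16}$. Round the entries of $(1-\delta)B_W$ and of $U_0$ to the nearest multiples of $\delta/n$, obtaining $B'$ and $\widetilde U$. Put
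$$A=(I-B')(I+B')^{-1},\qquad G=\widetilde U^\top\widetilde U,\qquad U=\widetilde UG^{-1/2}.$$
Then $U^\top U=I$, $\|U-U_0\|\le2\delta$, $\|B'-B_W\|\le3\delta/2$ and $\|B'\|\le1-\delta/2$. For $v=(I+B')w$,
$$v^\top Av=|w|^2-|B'w|^2\ge\frac\delta2|w|^2\ge\lambda|v|^2.$$
The pair $(A,G)$ takes $n^{O(d^2)}$ values. Given $G$, each row of $U$ lies in a set $\mathcal X$ of $n^{O(d)}$ vectors of norm at most one.

The contraction of $UA^{-1}U^\top$ is $U(B'+I)U^\top-I$, which is within $10\delta$ of $B_L$. So the two processes are within total variation distance $\epsilon=n^{-5}$.

Both processes are supported on the sets of size at most $d$, of which there are at most $e^\Gamma$, with $\Gamma=d\ln(n+1)$. Their entropies therefore differ by at most $\epsilon\Gamma+h_2(\epsilon)$, where $h_2$ is the binary entropy. Their cross-entropies with a padded $q$ differ by at most $\epsilon(\Gamma+\ln2)$. For $n\ge3$, the total is less than $1/4$. □

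## B LEARNING FROM FEW SAMPLES

*Proof of Corollary 1.7.* Take the sketch of Theorem 5.1 with $\eta=\sqrt{nd/T}$, and let $\bar q$ be the uniform mixture of the laws $q_z^{\otimes T}$. As in (8), every $L\in\mathcal K(n,d)$ satisfies
$$\mathrm{KL}(\mu_L^{\otimes T}\|\bar q)\le S\ln2+T\eta=O(\sqrt{Tnd}\,\Lambda^5).$$

Conversely, for any $\bar q$, the worst-case divergence is at least $\mathrm{MI}(\sigma;\mathbf Y)$ for true samples from the construction of Section 6. For true samples the event $\mathcal E$ always holds, so the proof of Lemma 6.2 gives at least $0.28\,g\min\{T,s\}$ bits. With $g=\lfloor\sqrt{nd/T}\rfloor$, this is $\Omega(\sqrt{Tnd})$.

Finally, let $\hat q=\frac1T\sum_{t=1}^T\bar q(Y_t=\cdot\mid Y_1,\dots,Y_{t-1})$. By convexity and the chain rule,
$$\mathbb E\,\mathrm{KL}(\mu_L\|\hat q)\le\frac1T\,\mathrm{KL}(\mu_L^{\otimes T}\|\bar q)=O\big(\sqrt{nd/T}\,\Lambda^5\big).\qquad\square$$
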